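# Splitting and Disappearance of Sample Eigenvectors in the Spiked Population Model Just Beyond the Fourth Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the spiked population model with $p/N\to y\in(0,1)$, in which finitely many spiked coordinates with finite fourth moments are independent of i.i.d. noise $\eta$ of variance one. Let $\alpha>1+\sqrt y$ be a simple spike. If $\mathbb E\eta^4<\infty$, exactly one sample eigenvector stays correlated with the true one. For every function $\Upsilon(t)\to\infty$ we construct a single noise law, with tail at most $\Upsilon(t)t^{-4}$, for which this fails in every such model. Along suitable subsequences of sample sizes, exactly $k$ sample eigenvectors stay correlated with the true one, and their squared cosines converge to any prescribed positive numbers satisfying
$$a_1+\dots+a_k\le \frac{\alpha^2-k(2\alpha-1+y)}{(\alpha-1)(\alpha-1+y)}.$$
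This includes $k=0$, where every sample eigenvector becomes orthogonal to the true one. Conversely, the inequality is necessary for every noise law of finite variance, provided that for $k\ge2$ the eigenvalues concentrate at non-random locations separated by much more than $N^{-1/2}$. Hence a spike can be split into $k\ge1$ such pieces exactly when $\alpha>k+\sqrt{k(k-1+y)}$. The first of these thresholds is that of Baik, Ben Arous and Péché. The tail of the example is optimal: under an $O(t^{-4})$ tail, the classical limit is the only possible non-random one.

## 1 Introduction

Let $x_1,\dots,x_N\in\mathbb R^p$ be i.i.d. observations and let $S_N=N^{-1}\sum_i x_ix_i^T$. We ask how many eigenvectors of $S_N$ can point towards one true eigenvector, and at which angles. The following assumptions are in force throughout.

- We have $x_i^T=(\xi_i^T,\eta_i^T)$, where $\xi_i\in\mathbb R^r$ and $\eta_i\in\mathbb R^n$ are independent, $r$ is fixed and $n=p-r$.
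- The law of $\xi_i$ is fixed. It has mean zero, finite fourth moments and positive definite covariance $\widehat\Sigma=\mathrm{diag}(\alpha,\alpha_2,\dots,\alpha_r)$.
- The entries of $\eta_i$ are i.i.d. copies of a fixed variable $\eta$ with mean zero and variance one.
- As $N\to\infty$, $y_N:=n/N\to y\in(0,1)$.
- The spike $\alpha$ exceeds $1+\sqrt y$ and differs from $\alpha_2,\dots,\alpha_r$. Its true eigenvector is $e_1$.

This is Johnstone's spiked model [16], in the block form of Bai and Yao [4] and Shi [24], without their fourth moment assumption on the noise. Put
$$\rho=\alpha+\frac{y\alpha}{\alpha-1},\qquad \beta_0=2\alpha-1+y,\qquad \beta_1=(\alpha-1)(\alpha-1+y),\qquad a_*=\frac{\alpha^2-\beta_0}{\beta_1}.$$

The threshold $1+\sqrt y$ is due to Baik, Ben Arous and Péché [5]. For Gaussian data, Paul [20] showed that one sample eigenvalue tends to $\rho$ and that the squared cosine between its eigenvector and $e_1$ tends to $a_*$. Shi [24] obtained this limit under four moments, together with Gaussian fluctuations of the angle. Wang, Su and Yao [25] also assume four moments. Bao, Ding, Wang and Wang [6] treat general spike directions when all moments are finite.

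When the noise has a power tail of index below four, its largest entries take over the top of the spectrum [2, 10]. Diaconu [12] and Han [15] studied tails of exact order $t^{-4}$, where the noise creates finitely many outliers. These results concern the leading eigenvalues and their eigenvectors. They leave open a natural extension of the angle theorem of [24], namely that the informative eigenvector still exists and has only lost its rank.

We show that no tail bound weaker than $t^{-4}$ guarantees this, and we describe what can happen instead. A noise entry of size $\sqrt{N(\alpha-1)}$ creates an outlier at $\rho$. We arrange a growing pack of such outliers, and the spike mixes with the whole pack.

Let $\widehat\mu_N$ be the spectral measure of $S_N$ at $e_1$. Its mass at a sample eigenvalue is the squared cosine of the angle between $e_1$ and the eigenspace. Let $A_1\ge A_2\ge\cdots$ be these masses. We use $O_p$ and $o_p$ in the usual sense, and "w.h.p." means with probability tending to one.

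**Definition 1.1.** Let $k\ge0$ and $a_1\ge\dots\ge a_k>0$. The spike *splits with weights* $(a_1,\dots,a_k)$ if the following hold along some infinite sequence of sample sizes.

1. In probability, $A_j\to a_j$ for $j\le k$ and $A_{k+1}\to0$.
2. If $k\ge2$, there are non-random points $\lambda_{N,1},\dots,\lambda_{N,k}$ whose smallest gap $d_N$ satisfies $\sqrt N d_N\to\infty$. There are also sample eigenvalues $\widehat\lambda_j=\lambda_{N,j}+o_p(d_N)$ with $\widehat\mu_N(\{\widehat\lambda_j\})\to a_j$ in probability.

The classical behavior is $k=1$, $a_1=a_*$. The second condition says that the pieces can be told apart on a scale larger than that of the classical fluctuations.

The results are stated in Subsections 1.1 and 1.2. Section 2 constructs the noise and Section 3 computes the sample eigenvectors. Section 4 proves the matching upper bound, and Section 5 concludes.

### 1.1 Main result for the example

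**Theorem 1.1.** *Let $\Upsilon(t)\to\infty$ as $t\to\infty$. There is a symmetric noise law of variance one, with $\mathbb P(|\eta|>t)\le\Upsilon(t)t^{-4}$ for all large $t$, that has the following property. In every model as above with this noise, the spike splits with weights $(a_1,\dots,a_k)$ for every $k\ge0$ and all $a_1\ge\dots\ge a_k>0$ such that*
$$k\beta_0+\beta_1(a_1+\dots+a_k)\le\alpha^2.\tag{1.1}$$

**Remark 1.1.** The noise law does not depend on $\alpha$, $y$, the law of $\xi_1$ or the weights. Only the sample sizes do. With $\Upsilon(t)=\log t$, all moments of order below four are finite.

**Remark 1.2.** For $k=0$ the theorem gives $A_1\to0$, so even an oracle cannot select an informative sample eigenvector. Together with $k=1$, it shows that every number in $[0,a_*]$ is a subsequential limit in probability of $A_1$.

### 1.2 Main results for general noise

The inequality (1.1) cannot be relaxed, however heavy or irregular the tail is.

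**Theorem 1.2.** *Let the noise have any law with mean zero and variance one. If the spike splits with weights $(a_1,\dots,a_k)$, then (1.1) holds.*

Solving $\alpha^2>k\beta_0$ for $\alpha$ gives the following.

**Corollary 1.1.** *For $k\ge1$, some noise law of variance one splits the spike into $k$ pieces, in the sense of Definition 1.1, if and only if $\alpha>k+\sqrt{k(k-1+y)}$.*

The hypothesis $\Upsilon\to\infty$ cannot be relaxed either. This last statement follows from standard truncation arguments, such as those in [15].

**Theorem 1.3.** *Suppose that $\mathbb P(|\eta|>t)=O(t^{-4})$. If $(A_1,A_2)$ converges in probability to a constant along a subsequence, that constant is $(a_*,0)$. If the tail is $o(t^{-4})$, this convergence holds along the whole sequence.*

## 2 Asymptotic behavior for the noise eigenvalues

Let $\Xi$ and $X$ be the matrices with rows $\xi_i^T/\sqrt N$ and $\eta_i^T/\sqrt N$. Let $\tau_1\ge\dots\ge\tau_N$ be the eigenvalues of $XX^T$. For a measure $\sigma$, write $m_\sigma(z)=\int(z-x)^{-1}d\sigma(x)$. The nonzero eigenvalues of
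$$H(X)=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$$
are plus and minus the nonzero singular values of $X$. We call its two groups of indices row indices and column indices, and write $\mathrm{tr}_1,\mathrm{tr}_2$ for the traces over them. The Hilbert–Schmidt norm is $\|\cdot\|_2$.

### 2.1 Known properties of the noise

**(F1)** The spectral distribution of $XX^T$ tends to the Marčenko–Pastur law $\mathrm{MP}_y$, here including mass $1-y$ at zero. Finite variance suffices [3, Chapter 3]. The right edge is $\lambda_+=(1+\sqrt y)^2$.

The function $h=m_{\mathrm{MP}_y}$ extends continuously to the closed upper half-plane without $0$. It satisfies $\lambda=1/h+y/(1-h)$, and $\lambda h(\lambda)\to1-y$ as $\lambda\to0$. With $\rho'=d\rho/d\alpha=1-y/(\alpha-1)^2$, we have
$$h(\rho)=\frac1\alpha,\qquad h'(\rho)=-\frac1{\alpha^2\rho'},\qquad a_*=\frac{\alpha\rho'}{\rho}.\tag{2.1}$$
For $s>\sqrt{\lambda_+}$ define $g_1(s)=sh(s^2)$ and $yg_2(s)=g_1(s)-(1-y)/s$. Every such $s$ equals $\sqrt\rho$ for one value of $\alpha>1+\sqrt y$, and then
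$$g_1=\frac s\alpha,\quad g_2=\frac s{\alpha-1+y},\quad s-yg_2=\frac1{g_1},\quad s-g_1=\frac1{g_2},\quad g_1g_2=\frac1{\alpha-1}.\tag{2.2}$$

**(F2)** For a fixed sub-Gaussian noise law, $\tau_1\to\lambda_+$ in probability. The Kolmogorov distance between the spectral distribution of $XX^T$ and $\mathrm{MP}_{y_N}$ is $O_p(N^{-1+\delta})$ for every $\delta>0$ [22].

**(F3)** Let $u\in\mathbb R^d$ have i.i.d. standardized entries with finite fourth moment, and let $B$ be an independent symmetric matrix of bounded norm. Suppose $d^{-1}\mathrm{tr}B^2$ and $d^{-1}\sum_iB_{ii}^2$ converge in probability to constants. Then $d^{-1/2}(u^TBu-\mathrm{tr}B)$ is asymptotically centered Gaussian, with the limit of its conditional variance as variance [11, Theorem 5.2].

**(F4)** Let $\nu$ be a finitely supported probability measure, let $\sigma$ be its free convolution with the standard semicircle law, and put $J(\omega)=\int|\omega-x|^{-2}d\nu(x)$. The function $\omega(\zeta)=\zeta-m_\sigma(\zeta)$ extends continuously to the closed upper half-plane, and $m_\sigma=m_\nu\circ\omega$. It maps $\mathbb R\setminus\mathrm{supp}\,\sigma$ bijectively onto $\{\omega\in\mathbb R:J(\omega)<1\}$, with inverse $\omega+m_\nu(\omega)$ [9].

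**(F5)** Let $W_L$ be a real symmetric $L\times L$ matrix with independent centered entries, off-diagonal variance one, and moments of every order bounded uniformly in $L$. Let $D_L$ be diagonal, with spectral distribution $\nu_L$ whose atoms and weights converge to those of $\nu$. Then, in probability, the spectral distribution of $D_L+W_L/\sqrt L$ tends to $\sigma$ [19], and the largest distance from an eigenvalue to $\mathrm{supp}\,\sigma$ tends to zero [1].

The scalar Hermitian case of [1] gives the last assertion with $\nu_L$ in place of $\nu$. The description of the support in (F4) permits the replacement. The diagonal of $W_L/\sqrt L$ is negligible in norm.

### 2.2 A pack created by finitely many large entries

Let $\Theta=\{(\alpha,y):0<y<1,\ \alpha>1+\sqrt y\}$, and put
$$b=2\rho'\sqrt{\alpha-1},\qquad v=\rho'\beta_0.$$
In the rest of this section, constants attached to a matrix are evaluated at $(\alpha,y_N)$. We write $\rho_N$ for this value of $\rho$.

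The next lemma is a rectangular counterpart of results on localized deformations of Wigner matrices [11, 23]. We prove it because the exact value of $v$ determines (1.1).

**Lemma 2.1.** *Fix a symmetric sub-Gaussian law $\mathcal P$ of variance one and real numbers $d_1,\dots,d_L$. Let $(\alpha,y_N)$ converge in $\Theta$, where $\alpha$ may depend on $N$. Let the entries of $\sqrt NX$ be independent with law $\mathcal P$, except for the non-random entries*
$$X_{ee}=\sqrt{\alpha-1}+\frac{d_e+o(1)}{\sqrt N},\qquad e\le L.$$

*(a) We have $\tau_{L+1}\le\lambda_++o_p(1)$. The spectral distribution of $XX^T$ is at Kolmogorov distance $o_p(N^{-1/2})$ from $\mathrm{MP}_{y_N}$.*

*(b) The vector $(\sqrt N(\tau_e-\rho_N))_{e\le L}$ converges in law to the ordered eigenvalues of $b\,\mathrm{diag}(d_e)+W$. Here $W$ is symmetric with independent centered sub-Gaussian entries and off-diagonal variance $v$. The laws of the entries do not depend on $L$ or the $d_e$, and are continuous in $(\alpha,y)$.*

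*Proof.* Part (a) follows from (F2) and interlacing, since deleting $L$ rows removes the exceptional entries.

For (b), write $X=\begin{pmatrix}X_0&Z_1\\Z_2&X'\end{pmatrix}$ with $X_0$ of size $L\times L$. Let $G=(s-H(X'))^{-1}$, with blocks $G^{11},G^{12},G^{21},G^{22}$. We work on the event that $\|X'\|$ stays a fixed distance below $\sqrt{\rho_N}$. For $s>\|X'\|$ the matrix $H(X')-s$ is negative definite. Hence the number of singular values of $X$ above $s$ equals the number of positive eigenvalues of the Schur complement
$$\mathcal M(s)=\begin{pmatrix}Z_1G^{22}Z_1^T-s&X_0+Z_1G^{21}Z_2\\ X_0^T+Z_2^TG^{12}Z_1^T&Z_2^TG^{11}Z_2-s\end{pmatrix}.$$

Take $s^2=\rho_N+u/\sqrt N$ with $u$ fixed. By (F2) and (2.2),
$$\mathbb E[\mathcal M(s)\mid X']=\begin{pmatrix}-g_1(s)^{-1}I&\mathrm{diag}(X_{ee})\\ \mathrm{diag}(X_{ee})&-g_2(s)^{-1}I\end{pmatrix}+o_p(N^{-1/2}).$$
A variance computation shows that the centered part is $O_p(N^{-1/2})$, and that it differs from its value at $u=0$ by $O_p(N^{-1})$. With $x=\sqrt{\alpha-1}$, (2.2) also gives
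$$(g_1(s)g_2(s))^{-1/2}=x+\frac{u}{b\sqrt N}+O(N^{-1}).$$

Multiply $\mathcal M(s)$ on both sides by $\mathrm{diag}(\sqrt{g_1(s)}I,\sqrt{g_2(s)}I)$. The result is $\begin{pmatrix}-I&I\\I&-I\end{pmatrix}+O_p(N^{-1/2})$. The leading matrix has eigenvalues $0$ and $-2$. The Schur complement onto its kernel therefore differs from the compression to the kernel by $O_p(N^{-1})$. After multiplication by $bx\sqrt N$, this Schur complement is
$$b\,\mathrm{diag}(d_e)+W^N-uI+o_p(1),\tag{2.3}$$
where
$$W^N_{ef}=\frac{b\sqrt N}2\Big[(X_{ef}+X_{fe})\mathbb 1_{e\ne f}+x\big(z_e^TGz_f-\mathbb E[z_e^TGz_f\mid X']\big)\Big].$$
Here everything is evaluated at $u=0$. The vector $z_e$ consists of $\sqrt{g_2}$ times column $e$ of $Z_2$, followed by $\sqrt{g_1}$ times row $e$ of $Z_1$.

Thus the number of $\tau_i$ above $\rho_N+u/\sqrt N$ is the number of positive eigenvalues of (2.3). Using finite grids of values of $u$, we see that the vector in (b) differs by $o_p(1)$ from the eigenvalues of $b\,\mathrm{diag}(d_e)+W^N$.

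Every linear combination of the forms $z_e^TGz_f$ is covered by (F3). Indeed, the Schur formula and (2.2) show that the diagonal entries of $G$ tend in probability to $g_1$ or $g_2$. Also, up to $o_p(1)$,
$$\frac{\|G^{11}\|_2^2}N=\frac{g_1^2}{\rho'},\qquad \frac{\|G^{12}\|_2^2}N=\frac{yg_1^2g_2^2}{\rho'},\qquad\frac{\|G^{22}\|_2^2}N=\frac{yg_2^2}{\rho'}.$$
The forms with $e\le f$ are uncorrelated given $X'$, so their limits are independent Gaussians. They are also independent of $X_0$. For $e\neq f$, the limiting variance of $\sqrt Nz_e^TGz_f$ is $(1+y+2y/x^2)/(x^4\rho')$. Therefore
$$\mathrm{Var}\,W_{ef}=x^2\rho'^2\Big(2+\frac{1+y+2y/x^2}{x^2\rho'}\Big)=\rho'(2x^2+1+y)=v.\qquad\square$$

### 2.3 A growing pack and finishing the construction

Deformations of growing rank were studied for the GUE by Péché [21]. Here the growth can be as slow as we wish, so two successive limits suffice.

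A *profile* is a random variable $D$ with finitely many values. We attach to it the law $\nu$ of $b(\alpha-1)(vy)^{-1/2}D$, and the measure $\sigma$ of (F4).

**Lemma 2.2.** *Fix $\mathcal P$ as in Lemma 2.1, a profile $D$, a compact set $\Theta'\subset\Theta$ and $\varepsilon>0$. For every large $K$, the following holds for all sufficiently large $t$. Let $N=\lfloor t^2/(\alpha-1)\rfloor$ and $(\alpha,y_N)\in\Theta'$. Let $\sqrt NX$ have i.i.d. entries with law*
$$(1-Kt^{-4})\,\mathcal P+Kt^{-4}\,\mathrm{Law}\big(\pm(t+\sqrt KD)\big),\tag{2.4}$$
*where the sign is fair and independent. Put $L_*=Ky_N/(\alpha-1)^2$ and $w=\sqrt{vL_*/N}$. With probability at least $1-\varepsilon$, there is an integer $L$ with $|L/L_*-1|\le\varepsilon$ such that:*

*(a) $\tau_{L+1}\le\lambda_++\varepsilon$, and the Kolmogorov distance in Lemma 2.1(a) is at most $N^{-1/2}$;*

*(b) the points $(\tau_e-\rho_N)/w$, $e\le L$, lie within $\varepsilon$ of $\mathrm{supp}\,\sigma$, and their empirical law is within Lévy distance $\varepsilon$ of $\sigma$.*

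*Proof.* Let $L$ count the entries drawn from the second component of (2.4). Fix $K$ and let $t\to\infty$ with convergent parameters. Then $L$ is asymptotically Poisson with mean $L_*$, and w.h.p. these entries occupy distinct rows and columns.

Condition on their positions and values. Permute rows and columns, and change signs of rows, so that they become positive diagonal entries. This preserves the $\tau_i$ and the law of the other entries. Since $t/\sqrt N=\sqrt{\alpha-1}+O(1/N)$, Lemma 2.1 applies with $d_e=\sqrt KD_e$, where the $D_e$ are independent copies of $D$.

Thus (a) holds w.h.p., and the points in (b) converge in law to the eigenvalues of
$$\mathrm{diag}\big(b(\alpha-1)(vy)^{-1/2}D_e\big)+\frac{W}{\sqrt{vL_*}}.$$
Now let $K\to\infty$. Then $L/L_*\to1$ in probability, and (F5) gives (b) for this matrix w.h.p., with $\varepsilon/2$ in place of $\varepsilon$. Both limits hold along every convergent sequence of parameters, so both are uniform on $\Theta'$. Choose first $K$ and then $t$. $\square$

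Call a profile *rational* if its values and their probabilities are rational.

**Lemma 2.3.** *There is a symmetric noise law of variance one, satisfying the tail bound of Theorem 1.1, with the following property. Let $(\alpha,y)\in\Theta$, let $y_N\to y$, and let $D$ be a rational profile. Along an infinite sequence of sample sizes there are non-random $w$ with $N^{-1/2}\ll w\ll1$, and random integers $L$, such that in probability:*

*(a) $vL/(Nw^2)\to1$ and $\tau_{L+1}\le\lambda_++o_p(1)$;*

*(b) the spectral distribution of $XX^T$ is at Kolmogorov distance $o_p(w)$ from $\mathrm{MP}_{y_N}$;*

*(c) the empirical law of $(\tau_e-\rho_N)/w$, $e\le L$, tends to $\sigma$, and the largest distance from these points to $\mathrm{supp}\,\sigma$ tends to zero.*

*Proof.* List the rational profiles as $D^{(1)},D^{(2)},\dots$, each infinitely often. Choose increasing compact sets $\Theta_\ell\subset\Theta$ whose interiors cover $\Theta$. Start with the standard Gaussian law $\mathcal P_0$ and $t_0=4$.

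Suppose $\mathcal P_{\ell-1}$ has been defined and has variance $s_{\ell-1}^2$. Apply Lemma 2.2 to its standardization, with $D^{(\ell)}$, $\Theta_\ell$ and $\varepsilon=1/\ell$. Choose $K_\ell\ge\ell$ and then $t_\ell$ as that lemma requires. Take $t_\ell$ so large that also
$$t_\ell\ge\max\big(K_\ell,\ t_{\ell-1}^2,\ 2\sqrt{K_\ell}\max|D^{(\ell)}|\big),\qquad \Upsilon\ge33K_\ell\ \text{ on }[\sqrt{t_\ell},\infty).$$
Let $\mathcal P_\ell$ be the law (2.4) dilated by $s_{\ell-1}$. It is again symmetric and sub-Gaussian.

The laws $\mathcal P_\ell$ converge to a law $\mathcal P_\infty$. The total variation distance between $\mathcal P_\ell$ and $\mathcal P_\infty$ is at most $\sum_{i>\ell}t_i^{-3}\le2t_\ell^{-6}$. Moreover $1\le s_\ell^2/s_{\ell-1}^2\le1+4K_\ell/t_\ell^2$. Hence $\mathcal P_\infty$ has finite variance $s_\infty^2$, and $s_\infty/s_{\ell-1}=1+O(K_\ell/t_\ell^2)$. Let $\eta$ have the standardized law $\mathcal P_\infty$.

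For $2t_{\ell-1}\le t<2t_\ell$ we have
$$\mathbb P(|\eta|>t)\le2e^{-t^2/2}+2K_\ell t_\ell^{-4}.$$
For large $t$, the right side times $t^4$ is at most $2$ if $t\le\sqrt{t_\ell}$, and at most $33K_\ell$ otherwise. This proves the tail bound.

Finally, take $N=\lfloor t_\ell^2/(\alpha-1)\rfloor$ for those $\ell$ with $D^{(\ell)}=D$. The matrix has $O(t_\ell^4)$ entries, so a coupling replaces $\mathcal P_\infty$ by $\mathcal P_\ell$ w.h.p. The resulting matrix is that of Lemma 2.2 multiplied by $s_{\ell-1}/s_\infty=1+O(w^2)$. Here $w^2\asymp K_\ell/N$, so $N^{-1/2}\ll w\ll1$. The factor changes the eigenvalues and the Kolmogorov distance by $O_p(w^2)$, and (a)–(c) follow. $\square$

## 3 Asymptotic result for eigenvectors

Put $F_N=m_{\widehat\mu_N}$ and
$$h_N(\lambda)=\frac1N\mathrm{tr}(\lambda-XX^T)^{-1},\qquad \mathcal K(\lambda)=\Xi^T(\lambda-XX^T)^{-1}\Xi.$$
The reduction to an $r\times r$ matrix used in [4, 20, 24] gives $F_N(\lambda)=\lambda^{-1}[(I-\mathcal K(\lambda))^{-1}]_{11}$. If $*$ denotes the indices $2,\dots,r$, this reads
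$$\frac1{\lambda F_N(\lambda)}=1-\mathcal K_{11}-\mathcal K_{1*}(I-\mathcal K_{**})^{-1}\mathcal K_{*1}.\tag{3.1}$$
Since $\Xi$ is independent of $X$ and has four moments, expanding the square gives
$$\mathbb E\big[\|\mathcal K(\lambda)-h_N(\lambda)\widehat\Sigma\|^2\mid X\big]\le CN^{-2}\|(\lambda-XX^T)^{-1}\|_2^2.\tag{3.2}$$

### 3.1 Properties of $F_N(\lambda)$

Spectral measures of spiked models on the macroscopic scale, as in part (b) below, were studied by Noiry [18].

**Lemma 3.1.** *Let the noise have any law with mean zero and variance one.*

*(a) If $\lambda=\lambda_N$ is non-random and bounded, and $\sqrt N\,\mathrm{Im}\,\lambda\to\infty$, then*
$$1/F_N(\lambda)=\lambda(1-\alpha h_N(\lambda))(1+o_p(1)).$$

*(b) The measure $\widehat\mu_N$ converges weakly in probability to a probability measure whose only atom is $a_*\delta_\rho$.*

*Proof.* Put $\gamma=|\mathrm{Im}\,h_N(\lambda)|$. The zero eigenvalues of $XX^T$ give $\gamma\ge c\,\mathrm{Im}\,\lambda$. The right side of (3.2) equals $C\gamma/(N\,\mathrm{Im}\,\lambda)$, which is $o(\gamma^2)$. Hence $\mathcal K=h_N\widehat\Sigma+o_p(\gamma)$ and $\|(I-\mathcal K_{**})^{-1}\|=O_p(1/\gamma)$. The right side of (3.1) is therefore $1-\alpha h_N+o_p(\gamma)$. Since $\alpha\gamma\le|1-\alpha h_N|$, this proves (a).

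By (a) and (F1), $F_N(\lambda)\to1/(\lambda(1-\alpha h(\lambda)))$ on the upper half-plane. The limit is bounded near $0$. Elsewhere on the real line, the equation for $h$ shows that $\alpha h=1$ forces $\lambda=\rho$. The residue there is $a_*$, by (2.1). $\square$

### 3.2 Proof of Theorem 1.1

Put $\kappa=\alpha^2/\beta_0=\alpha^2\rho'/v$. We have $\kappa>1$ because $\alpha>1+\sqrt y$. For $\nu$ and $\sigma$ as in (F4), define $\mu$ and $\mu_0$ by
$$\frac1{m_\mu(\zeta)}=\zeta-\kappa m_\sigma(\zeta),\qquad\frac1{m_{\mu_0}(\omega)}=\omega-(\kappa-1)m_\nu(\omega).\tag{3.3}$$
Both right sides preserve the upper half-plane and behave like the identity at infinity. So $\mu$ and $\mu_0$ are probability measures. Both have compact support, and the support of $\mu_0$ is finite.

**Lemma 3.2.** *The atoms of $\mu$ lie outside $\mathrm{supp}\,\sigma$. They correspond one to one to the atoms of $\mu_0$ of mass $q>1/\kappa$. For corresponding atoms,*
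$$a_*\,\mu(\{\zeta\})=\frac{q\alpha^2-\beta_0}{\beta_1}.\tag{3.4}$$

*Proof.* Write $J=J(\omega(\zeta))$. Taking imaginary parts in $m_\sigma=m_\nu\circ\omega$ gives $(1-J)\,\mathrm{Im}\,\omega=\mathrm{Im}\,\zeta$. In the upper half-plane we therefore have $J<1$ and
$$\frac{\mathrm{Im}(1/m_\mu(\zeta))}{\mathrm{Im}\,\zeta}=1+\frac{\kappa J}{1-J}.\tag{3.5}$$
If $J<1$ at a real point $\zeta$, then $\omega(\zeta)$ is real, and $\zeta\notin\mathrm{supp}\,\sigma$ by (F4). Hence $J=1$ on $\mathrm{supp}\,\sigma$, and (3.5) excludes atoms there.

Off the support, the equation $\zeta=\kappa m_\sigma(\zeta)$ is equivalent to $\omega=(\kappa-1)m_\nu(\omega)$. This says that $\omega$ is an atom of $\mu_0$, and its mass is $q=1/(1+(\kappa-1)J)$. The requirement $J<1$ becomes $q>1/\kappa$. By (3.5),
$$\mu(\{\zeta\})=\frac{1-J}{1+(\kappa-1)J}=\frac{\kappa q-1}{\kappa-1},$$
which is (3.4). $\square$

**Remark 3.1.** In the language of free probability, $\mu$ is the free convolution power of $\mu_0$ with exponent $\kappa/(\kappa-1)$. This is an instance of an identity of Belinschi and Nica [8], and (3.4) agrees with the formula of Belinschi and Bercovici [7] for the atoms of such powers. We do not use these facts.

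**Lemma 3.3.** *Along the sample sizes of Lemma 2.3, the spike splits, and its weights are the numbers (3.4).*

*Proof.* Put $\lambda=\rho_N+w\zeta$, with $\zeta$ in a compact subset of $\mathbb C\setminus\mathrm{supp}\,\sigma$. Separate the top $L$ noise eigenvalues from the others. Lemma 2.3 and (2.1) give, uniformly in $\zeta$,
$$h_N(\lambda)=\frac1\alpha-\frac{w\zeta}{\alpha^2\rho'}+\frac L{Nw}m_\sigma(\zeta)+o_p(w)=\frac1\alpha-\frac w{\alpha^2\rho'}\big(\zeta-\kappa m_\sigma(\zeta)\big)+o_p(w).$$

W.h.p. we also have $\|(\lambda-XX^T)^{-1}\|_2^2\le C(N+L/w^2)\le C'N$. So (3.2) gives
$$\mathcal K=h_N\widehat\Sigma+O_p(N^{-1/2})=h_N\widehat\Sigma+o_p(w).$$
This is uniform, by the mean value property on a slightly larger compact set. The matrix $I-\mathcal K_{**}$ has an invertible limit because $\alpha$ is simple. Now (3.1) yields
$$\frac1{wF_N(\rho_N+w\zeta)}\longrightarrow\frac{\zeta-\kappa m_\sigma(\zeta)}{a_*}\tag{3.6}$$
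uniformly in probability, and the left side is holomorphic w.h.p.

It follows that the image of $\widehat\mu_N$ under $\lambda\mapsto(\lambda-\rho_N)/w$ converges vaguely to $a_*\mu$. By Lemma 3.2, each atom $\zeta_j$ of $\mu$ lies in the domain of (3.6), and it is a simple zero of the limit. By Hurwitz's theorem there is exactly one pole $\widehat\lambda_j=\rho_N+w\zeta_j+o_p(w)$ of $F_N$ nearby. Its residue tends to $a_*\mu(\{\zeta_j\})$. Since $w\gg N^{-1/2}$, condition 2 of Definition 1.1 holds.

It remains to exclude other atoms. Choose $R$ with $\mathrm{supp}\,\mu\subset(-R,R)$. Inside the window $|\lambda-\rho_N|\le Rw$, the rescaled measure without the $\widehat\lambda_j$ has an atomless limit. The window carries total mass $a_*+o_p(1)$. By Lemma 3.1(b), the restriction of $\widehat\mu_N$ to its complement therefore also has an atomless limit. So the largest remaining atom is $o_p(1)$. $\square$

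*Proof of Theorem 1.1.* Take the noise of Lemma 2.3. Given weights satisfying (1.1), put
$$q_j=\frac{\beta_0+\beta_1a_j}{\alpha^2}.\tag{3.7}$$
Then $q_j>1/\kappa$ and $\sum_jq_j\le1$. Complete the $q_j$ to a probability vector by adding finitely many masses smaller than $1/\kappa$.

Suppose first that this vector has at least two entries. Place the masses at distinct points so that the resulting measure $\mu_0$ has mean zero and variance $\kappa-1$. The rational function $\omega-1/m_{\mu_0}(\omega)$ has simple real poles with positive residues, and it is asymptotic to $(\kappa-1)/\omega$ at infinity. Hence (3.3) holds for a finitely supported probability measure $\nu$.

Approximate the atoms and weights of $\nu$ by those of measures attached to rational profiles. The atoms and weights of $\mu_0$ depend continuously on them. By Lemma 3.3, every close approximation splits the spike into exactly $k$ pieces, and the weights tend to $a_1,\dots,a_k$ as the approximation improves. Choosing one sufficiently large sample size for each approximation gives the required sequence.

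The remaining case is $k=1$, $a_1=a_*$. It follows by the same diagonal choice as $a_1\uparrow a_*$. $\square$

**Remark 3.2.** For the profile $D=0$, the measure $\mu_0$ has two atoms of mass $1/2$. The spike then splits into two equal pieces if $\alpha>2+\sqrt{2+2y}$, and it disappears otherwise.

### 3.3 Proof of Theorem 1.3

Fix $\lambda_*\in(\lambda_+,\rho)$ and $0<\delta<\sqrt{\lambda_*}-\sqrt{\lambda_+}$. Let $\mathcal E$ be the event that no noise entry exceeds $\delta\sqrt N$ in modulus. Its probability is bounded away from zero for an $O(t^{-4})$ tail, and tends to one for an $o(t^{-4})$ tail.

W.h.p. the entries exceeding $N^{2/5}$ occupy distinct rows and columns, since $N^3N^{-16/5}\to0$. On $\mathcal E$ they then contribute at most $\delta$ to $\|X\|$. The other entries, once centered, are $o(\sqrt N)$, have variance tending to one and have bounded third absolute moments. Under these conditions, [3, Theorem 5.9] bounds the norm of their contribution by $\sqrt{\lambda_+}+o_p(1)$. Centering costs $O(N^{1/2-6/5})$. So $\tau_1\le\lambda_*$ on $\mathcal E$, apart from an event of vanishing probability.

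On the event $\tau_1\le\lambda_*$, (3.1) and (3.2) show that $1/F_N(\lambda)$ is w.h.p. holomorphic near $\rho$ and tends uniformly to $\lambda(1-\alpha h(\lambda))$. Hurwitz's theorem gives an atom of mass $a_*+o_p(1)$, and Lemma 3.1(b) makes all other atoms $o_p(1)$. Thus $(A_1,A_2)=(a_*,0)+o_p(1)$ on $\mathcal E$, which proves both assertions. $\square$

## 4 Proof of the upper bound

We now prove Theorem 1.2, using only the finite variance of the noise. The case $k=0$ is trivial, and $k=1$ follows from Lemma 3.1(b). Let $k\ge2$.

The plan is to condition on the large noise entries and average the resolvent over the others. The averaged resolvents at the $k$ pieces have a positive semidefinite Gram matrix. We compute this matrix, and its positivity turns out to be (1.1).

By Lemma 3.1(b), every $\widehat\lambda_j$ tends to $\rho$. Hence $d_N\to0$ and $\lambda_{N,j}\to\rho$. Choose non-random $\epsilon$ with $N^{-1/2}\ll\epsilon\ll d_N$ and $\widehat\lambda_j-\lambda_{N,j}=o_p(\epsilon)$. Put
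$$\Lambda=\epsilon\sqrt N\to\infty,\qquad s=\sqrt\rho,\qquad z_j=\sqrt{\lambda_{N,j}}+\mathrm i\epsilon,\qquad G_j=(z_j-H(X))^{-1}.$$
Define two $k\times k$ matrices by
$$P_{jj'}=\frac1N\mathrm{tr}_1G_jG_{j'}^*,\qquad\widetilde P_{jj'}=\frac1N\mathrm{tr}_2G_jG_{j'}^*.$$

### 4.1 Properties of the resolvents

**Lemma 4.1.** *In probability, $N^{-1}\mathrm{tr}_1G_j\to g_1$ and $N^{-1}\mathrm{tr}_2G_j\to yg_2$. Up to errors $o_p(1)$,*
$$P_{jj'}=-\frac1\alpha+\theta_j\mathbb 1_{j=j'},\qquad\widetilde P_{jj'}=P_{jj'}-\frac{1-y}\rho,\qquad0\le\theta_j\le\frac2{\alpha a_j}.\tag{4.1}$$

*Proof.* The atom at $\widehat\lambda_j$ gives $|\mathrm{Im}\,F_N(z_j^2)|\ge(a_j-o_p(1))/(2s\epsilon)$. By Lemma 3.1(a),
$$\frac1N\mathrm{tr}_1G_j=z_jh_N(z_j^2)=\frac{z_j}\alpha+\epsilon u_j,\qquad|u_j|\le\frac2{\alpha a_j}+o_p(1).$$
Also $N^{-1}(\mathrm{tr}_1-\mathrm{tr}_2)G_j=(1-y_N)/z_j$. Now use the identity
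$$G_j-G_{j'}^*=(\bar z_{j'}-z_j)G_jG_{j'}^*.\tag{4.2}$$
For $j\ne j'$ we have $|\bar z_{j'}-z_j|\gg\epsilon$, so the terms $u_j$ are negligible. For $j=j'$ we get $\theta_j=-\mathrm{Im}\,u_j$, which is nonnegative because $P_{jj}\ge0$. $\square$

Fix $T\ge2$. From now on, a pair $(i,l)$ always consists of a row index and a column index, in either order, and $\eta_{il}$ is the corresponding noise entry. Put $I_{il}=\mathbb 1\{|\eta_{il}|>T\}$. Let $\mathcal V$ be generated by all the variables $I_{il}\eta_{il}$, and write $\langle\cdot\rangle=\mathbb E[\cdot\mid\mathcal V]$.

Decompose $H(X)=V+Y$ with $V=\langle H(X)\rangle$. Given $\mathcal V$, the entries of $Y$ are independent up to symmetry, centered and bounded by $2T/\sqrt N$. Their variances are $v_T(1-I_{il})/N$, where
$$v_T=\mathrm{Var}(\eta\mid|\eta|\le T)\to1\quad\text{as }T\to\infty.$$

Let $G$ be any of the $G_j$. Let $r_i$ be the norm of its $i$-th column, and put $\Pi=N^{-1}\sum_ir_i^2$. Then $r_i\le1/\epsilon$ and $|G_{il}|\le\min(r_i,r_l)$. If one entry of $X$ is changed by $t$, the resolvent identity shows that every new column norm $r_i'$ satisfies
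$$r_i'\le(1+|t|/\epsilon)\,r_i.\tag{4.3}$$
Below, constants $C$ may depend on $T$, while $C_0$ does not.

**Lemma 4.2.** *There is a $\mathcal V$-measurable event of probability tending to one on which $\langle\Pi^2\rangle\le C_0$ and*
$$\mathrm{Var}\big(N^{-1}\mathrm{tr}\,DG\mid\mathcal V\big)\le C(N\epsilon)^{-2}=o(\epsilon^2)$$
*for every $\mathcal V$-measurable diagonal matrix $D$ with $\|D\|\le1$.*

*Proof.* Resample one entry $Y_{il}$, and expand the resolvent to second order. By (4.3), the change in $\mathrm{tr}\,DG$ is at most
$$CN^{-1/2}|(GDG)_{il}|+CN^{-1}r_ir_l/\epsilon.$$
We have $\|GDG\|_2^2\le N\Pi/\epsilon^2$. The Efron–Stein inequality therefore bounds the variance in the statement by $C(N\epsilon)^{-2}\langle\Pi+\Pi^2\rangle$.

Since $\Pi=-\mathrm{Im}\,\mathrm{tr}\,G/(N\epsilon)$, the case $D=I$ gives $\mathrm{Var}(\Pi\mid\mathcal V)\le C\Lambda^{-4}(1+\langle\Pi\rangle^2)$ for large $N$. Hence $\Pi-\langle\Pi\rangle=o_p(1+\langle\Pi\rangle)$. By Lemma 4.1, $\Pi$ is w.h.p. bounded by a constant independent of $T$. The same follows for $\langle\Pi\rangle$ and $\langle\Pi^2\rangle$. $\square$

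We work on this event, for all $j$ at once. Put $M_j=\langle G_j\rangle$, and let $\Omega_j$ be diagonal with entries
$$(\Omega_j)_{ii}=z_j-\frac{v_T}N\sum_l(1-I_{il})(M_j)_{ll}.$$
The next lemma is a form of the information-plus-noise equation of Dozier and Silverstein [14]. Its proof uses the cumulant expansion of Khorunzhy, Khoruzhenko and Pastur [17]. What we need is that the error be $o(\epsilon)$ without any bound on $V$.

**Lemma 4.3.** *Let $B$ be $\mathcal V$-measurable, with $\|B\|\le1/\epsilon$ and $\|B\|_2^2\le CN$. Then*
$$\frac1N\mathrm{tr}\,B=\frac1N\mathrm{tr}\,B(\Omega_j-V)M_j+O\Big(\frac1{N\epsilon}\Big).$$

*Proof.* Drop the index $j$. Since $(z-V-Y)G=I$, we must evaluate $N^{-1}\sum_{i,l}\langle Y_{il}(GB)_{li}\rangle$. Regard $f=(GB)_{li}$ as a function of $Y_{il}=Y_{li}$. Taylor's formula gives
$$\langle Y_{il}f\rangle=\langle Y_{il}^2\rangle\langle f'\rangle+O\big(N^{-3/2}\langle|f''|\rangle+N^{-2}\langle\sup|f'''|\rangle\big),$$
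where the supremum is over $|Y_{il}|\le 2T/\sqrt N$. Differentiating the resolvent and using (4.3), we find
$$f'=G_{ll}(GB)_{ii}+G_{li}(GB)_{li},$$
$$|f''|\le Cr_ir_l\big(|(GB)_{li}|+|G_{li}|/\epsilon\big),\qquad\sup|f'''|\le Cr_i^2r_l^2/\epsilon.$$

Sum over the pairs, divide by $N$ and apply Cauchy–Schwarz. The second term of $f'$ contributes at most $C\langle\Pi\rangle/(N\epsilon)$. The terms with $f''$ and $f'''$ contribute at most $C\langle\Pi^{3/2}\rangle/(N\epsilon)$ and $C\langle\Pi^2\rangle/(N\epsilon)$.

What remains is $N^{-1}\sum_i\langle c_i(GB)_{ii}\rangle$, where $c_i=v_TN^{-1}\sum_l(1-I_{il})G_{ll}$. By Lemma 4.2, replacing $c_i$ by $\langle c_i\rangle$ costs at most
$$\frac C{N\epsilon}\cdot\frac1N\sum_i\langle r_i^2\rangle^{1/2}\|Be_i\|\le\frac C{N\epsilon}.$$
Since $\langle c_i\rangle=z-\Omega_{ii}$, the lemma follows. $\square$

The resolvents may be concentrated on very few rows and columns, and these are correlated with the large entries. We must check that conditioning has frozen only a small share of the entries joining them. Put
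$$p_i=\frac1N\sum_{j=1}^k\langle\|G_je_i\|^2\rangle,\qquad\delta_T=\mathbb E\big[(1+|\eta|)^2;\,|\eta|>T\big].$$
Finite variance gives $\delta_T\to0$. After enlarging $C_0$, we have $\sum_ip_i\le C_0$ w.h.p.

**Lemma 4.4.** *With probability at least $1/2-o(1)$,*
$$\sum_{i\text{ row},\ l\text{ column}}I_{il}\,p_ip_l\le48C_0^2\delta_T+o(1).$$

*Proof.* Let $p_l^{(i)}$ be defined like $p_l$ after row $i$ of $X$ is set to zero. Let $p_i^{il}$ be defined like $p_i$ after only the entry $(i,l)$ is set to zero. The pair $(p_i^{il},p^{(i)})$ is independent of $\eta_{il}$.

Setting a row to zero changes each resolvent by a matrix of rank at most two and norm at most $2/\epsilon$. With sums over all indices, this gives
$$\sum|p-p^{(i)}|\le\frac C\Lambda\Big(1+\min\Big(\sum p,\sum p^{(i)}\Big)\Big).\tag{4.4}$$
Let $\chi_i$ be the indicator of $\sum p^{(i)}\le2C_0$. For large $N$, the bound $\sum p\le C_0$ implies $\chi_i=1$, and $\chi_i=1$ implies $\sum p\le3C_0$.

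For large $N$, (4.3) gives $p_i\le(1+|\eta_{il}|)^2p_i^{il}$ when $I_{il}=1$, and $p_i^{il}\le2p_i$ when $I_{il}=0$. Since $\mathbb P(I_{il}=0)\ge1/2$, independence yields
$$\mathbb E\big[I_{il}\,p_ip_l^{(i)}\chi_i\big]\le\delta_T\,\mathbb E\big[p_i^{il}p_l^{(i)}\chi_i\big]\le4\delta_T\,\mathbb E\big[p_ip_l^{(i)}\chi_i\big].$$
The sum of the right side over $(i,l)$ is at most $24C_0^2\delta_T$. Apply Markov's inequality, and then use (4.4) to replace $p_l^{(i)}$ by $p_l$. $\square$

### 4.2 Finishing the proof of Theorem 1.2

Put
$$Q_{jj'}=\frac1N\mathrm{tr}_1M_jM_{j'}^*,\qquad\widetilde Q_{jj'}=\frac1N\mathrm{tr}_2M_jM_{j'}^*.$$
We eliminate $V$ from Lemma 4.3 in two ways.

First take $B=M_{j'}^*$. Subtract the resulting identity from the complex conjugate of the one with $j$ and $j'$ interchanged. The terms with $V$ cancel. Divide by $\bar z_{j'}-z_j$, whose modulus is at least $2\epsilon$, and use (4.2). This gives
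$$\langle P_{jj'}+\widetilde P_{jj'}\rangle=\frac1N\sum_i(M_jM_{j'}^*)_{ii}\Big(1+\frac{v_T}N\sum_l(1-I_{il})\langle(G_jG_{j'}^*)_{ll}\rangle\Big)+o(1).\tag{4.5}$$
The terms containing $I_{il}$ are bounded by $2v_T$ times the sum in Lemma 4.4.

Next let $\Gamma=\mathrm{diag}(I_N,-I_n)$, so that $\Gamma V+V\Gamma=0$. Take $B=M_{j'}^*\Gamma$, and this time add the two identities. This gives
$$\frac{2(1-y)}s=\frac1N\sum_i\Gamma_{ii}(M_jM_{j'}^*)_{ii}(\Omega_j+\overline\Omega_{j'})_{ii}+o(1).\tag{4.6}$$
Hoeffding's inequality gives $\max_iN^{-1}\sum_lI_{il}\le\delta_T+o_p(1)$. So by Cauchy–Schwarz, the part of $(\Omega_j)_{ii}$ containing the $I_{il}$ is $O(\sqrt{C_0\delta_T})+o_p(1)$, uniformly in $i$.

By Lemmas 4.1 and 4.2 and (2.2), $(\Omega_j)_{ii}$ therefore approaches $1/g_1$ on row indices and $1/g_2$ on column indices, as $N\to\infty$ and then $T\to\infty$. Lemma 4.2 and (4.2) also show that $\langle P\rangle$ and $\langle\widetilde P\rangle$ satisfy (4.1).

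For each integer $T$, choose a large $N$ and an outcome on which all these estimates hold, with the $o(1)$ errors at most $1/T$. The matrices $\langle P\rangle,\langle\widetilde P\rangle,Q,\widetilde Q$ are bounded independently of $T$, so they converge along a subsequence. Denote the limits by $P,\widetilde P,Q,\widetilde Q$. They satisfy (4.1) exactly. By (4.5) and (4.6) they also satisfy, entry by entry,
$$P+\widetilde P=Q(1+\widetilde P)+\widetilde Q(1+P),\qquad\frac Q{g_1}-\frac{\widetilde Q}{g_2}=g_1-yg_2.\tag{4.7}$$

The second equation lets us write $Q_{jj'}=g_1^2+g_1U_{jj'}$ and $\widetilde Q_{jj'}=yg_2^2+g_2U_{jj'}$. The matrix $U$ is positive semidefinite. Indeed, every linear combination $M$ of the $M_j$ satisfies $N^{-1}\mathrm{tr}_1MM^*\ge|N^{-1}\mathrm{tr}_1M|^2$, and $N^{-1}\mathrm{tr}_1M_j\to g_1$.

Write $\theta=\theta_j\mathbb 1_{j=j'}$, and insert (2.2) and (4.1) into the first equation of (4.7). It becomes
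$$\frac s{\alpha(\alpha-1+y)}\Big(\frac{2\beta_1}\alpha+\beta_0\theta\Big)U_{jj'}=\frac{\beta_0}\alpha\Big(\frac{(\alpha^2-\beta_0)\theta}{\beta_1}-\frac2\alpha\Big),$$
that is,
$$U_{jj'}=\frac{\beta_0}{s(\alpha-1)}\Big(\frac{\alpha^3\theta}{2\beta_1+\alpha\beta_0\theta}-1\Big).$$

The fraction in the last bracket increases with $\theta$. At $\theta=2/(\alpha a_j)$ it equals $1/q_j$, with $q_j$ as in (3.7). Hence $\mathrm{diag}(1/q_j)-\mathbf 1\mathbf 1^T$ is positive semidefinite. Testing it on the vector $(q_j)$ gives $\sum_jq_j\ge(\sum_jq_j)^2$. Thus $\sum_jq_j\le1$, which is (1.1). $\square$

## 5 Conclusion

The angle theorem of [20, 24] cannot be extended to all noise laws obeying a tail bound $\Upsilon(t)t^{-4}$ with $\Upsilon\to\infty$, even at first order and even if the best sample eigenvector is selected. Under an $O(t^{-4})$ tail, the classical limit is the only non-random one. Under any such weaker bound, the possible splittings are exactly those allowed by (1.1), and heavier tails of finite variance add no others.

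The example acts along sparse sequences of sample sizes, and it concerns individual eigenvectors of $S_N$. By Lemma 3.1(b), the eigenvectors near $\rho$ still carry the mass $a_*$ collectively. Other estimators can also cope with heavy tails, as [13] shows for spiked Wigner matrices. For $k\ge2$ our upper bound uses the separation in Definition 1.1, and we have not determined whether convergence of the weights alone implies (1.1).

## References

[1] J. Alt, L. Erdős, T. Krüger, Yu. Nemish, *Location of the spectrum of Kronecker random matrices*, Ann. Inst. H. Poincaré Probab. Stat. 55, 2019.

[2] A. Auffinger, G. Ben Arous, S. Péché, *Poisson convergence for the largest eigenvalues of heavy tailed random matrices*, Ann. Inst. H. Poincaré Probab. Stat. 45, 2009.

[3] Z. D. Bai, J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., Springer, 2010.

[4] Z. D. Bai, J. F. Yao, *Central limit theorems for eigenvalues in a spiked population model*, Ann. Inst. H. Poincaré Probab. Stat. 44, 2008.

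[5] J. Baik, G. Ben Arous, S. Péché, *Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices*, Ann. Probab. 33, 2005.

[6] Z. Bao, X. Ding, J. Wang, K. Wang, *Statistical inference for principal components of spiked covariance matrices*, Ann. Statist. 50, 2022.

[7] S. T. Belinschi, H. Bercovici, *Atoms and regularity for measures in a partially defined free convolution semigroup*, Math. Z. 248, 2004.

[8] S. T. Belinschi, A. Nica, *On a remarkable semigroup of homomorphisms with respect to free multiplicative convolution*, Indiana Univ. Math. J. 57, 2008.

[9] P. Biane, *On the free convolution with a semi-circular distribution*, Indiana Univ. Math. J. 46, 1997.

[10] G. Biroli, J.-P. Bouchaud, M. Potters, *On the top eigenvalue of heavy-tailed random matrices*, Europhys. Lett. 78, 2007.

[11] M. Capitaine, C. Donati-Martin, D. Féral, *The largest eigenvalues of finite rank deformation of large Wigner matrices: convergence and nonuniversality of the fluctuations*, with an appendix by J. Baik and J. W. Silverstein, Ann. Probab. 37, 2009.

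[12] S. Diaconu, *Finite rank perturbations of heavy-tailed Wigner matrices*, arXiv:2208.02756.

[13] J. Ding, S. B. Hopkins, D. Steurer, *Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks*, arXiv:2008.13735.

[14] R. B. Dozier, J. W. Silverstein, *On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices*, J. Multivariate Anal. 98, 2007.

[15] Y. Han, *Deformed Fréchet law for Wigner and sample covariance matrices with tail in crossover regime*, arXiv:2402.05590.

[16] I. M. Johnstone, *On the distribution of the largest eigenvalue in principal components analysis*, Ann. Statist. 29, 2001.

[17] A. Khorunzhy, B. Khoruzhenko, L. Pastur, *Asymptotic properties of large random matrices with independent entries*, J. Math. Phys. 37, 1996.

[18] N. Noiry, *Spectral measures of spiked random matrices*, arXiv:1903.11731.

[19] L. A. Pastur, *On the spectrum of random matrices*, Theoret. Math. Phys. 10, 1972.

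[20] D. Paul, *Asymptotics of sample eigenstructure for a large dimensional spiked covariance model*, Statist. Sinica 17, 2007.

[21] S. Péché, *The largest eigenvalue of small rank perturbations of Hermitian random matrices*, Probab. Theory Related Fields 134, 2006.

[22] N. S. Pillai, J. Yin, *Universality of covariance matrices*, Ann. Appl. Probab. 24, 2014.

[23] A. Pizzo, D. Renfrew, A. Soshnikov, *On finite rank deformations of Wigner matrices*, Ann. Inst. H. Poincaré Probab. Stat. 49, 2013.

[24] D. Shi, *Asymptotic joint distribution of extreme sample eigenvalues and eigenvectors in the spiked population model*, arXiv preprint, April 2013.

[25] Q. Wang, Z. Su, J. Yao, *Joint CLT for several random sesquilinear forms with applications to large-dimensional spiked population models*, Electron. J. Probab. 19, 2014.
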